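# PoolRec: A Short Proof of Two-Sided Fairness for Personalized Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Patro, Biswas, Ganguly, Gummadi and Chakraborty on fair recommendation in two-sided platforms. It asserts that their polynomial-time algorithm FairRec gives every customer $k$ products, is envy-free up to one item (EF1), exposes all $n$ producers, and gives at least $n-k$ of them their maximin share (MMS) of exposure. As a statement about FairRec, the theorem is false: EF1 can fail for every ordering of the customers. We prove all of its guarantees, over the same range of parameters, for a different algorithm, *PoolRec*. The producer side takes one inequality, and the customer side takes a short induction. We also show that FairRec itself guarantees EF1 up to a factor of $1/2$, and no better.

**Keywords:** Recommendation, Exposure, Envy-Freeness up to One Item, Cardinality Constraints

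## 1 Introduction

A platform that recommends $k$ products to each of its $m$ customers also decides how $mk$ units of exposure are shared among its $n$ producers. Patro et al. [1] asked for recommendations that are fair to both sides. Their main theorem [1, Theorem 7.2] asserts that, whenever $k<n\le mk$, their algorithm FairRec achieves the following in polynomial time:

- **(G1)** every customer receives exactly $k$ distinct products;
- **(G2)** the allocation is EF1 among the customers;
- **(G3)** every producer has non-zero exposure;
- **(G4)** at least $n-k$ producers receive their maximin share $\lfloor mk/n\rfloor$ of exposure.

This statement cannot be proved as written, because FairRec can violate (G2) (§4). To keep the guarantees, one has to change the algorithm. We do so, and weaken none of (G1)–(G4).

The change also simplifies the proof. In FairRec, exposures emerge from the customers' choices. Its analysis must therefore track a feasible set for each customer, distinguish two ways of stopping, compare picks from different rounds, and join two allocation phases. We instead fix all exposures before looking at any preferences, by placing copies of the products in $k$ pools of size $m$. Each customer takes one copy from each pool. Then (G1), (G3) and (G4) hold whatever the customers choose, and (G2) follows from the analysis of a single round.

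**Contributions:** (i) we determine which claims of [1, Theorem 7.2] hold for FairRec (§4); (ii) we reduce fair recommendation to allocation from pools (§5), which gives the algorithm PoolRec (§6); (iii) we prove (G1)–(G4) for PoolRec, and improve $n-k$ to $n-(n\bmod k)$ (§7). The proof in §§5–7 uses neither §4 nor any cited result.

## 2 Background and Related Work

Two lines of work are relevant here.

**Fairness in Two-Sided Platforms:** The model and the guarantees (G1)–(G4) are due to Patro et al. [1]. The journal version [2] sharpens the producer guarantee and repeats the EF1 claim for FairRec. It also proposes a variant with envy-cycle elimination, FairRecPlus, about which we make no claim.

In work on reviewer assignment, Payan and Zick [3] observed that round robin is not EF1 when items have copies and no agent may take an item twice. Their example [3, Table 1] has four agents, six items, two copies of each item and $k=3$. These parameters match those of FairRec, so the example already contradicts [1, Theorem 7.2]. Our example uses the same mechanism. It adds independence of the ordering and the exact worst-case factor.

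**Fair Allocation of Goods:** EF1 and MMS were formulated by Budish [4], and envy-cycle elimination is due to Lipton et al. [5]. The closest work to ours is that of Biswas and Barman [6], who find EF1 allocations when goods are divided into categories with a cap on each. They allocate one category at a time, letting envious agents choose before those they envy.

Our second phase is their method, for categories with one item per agent, and we prove this case in full. We replace their cycle elimination and topological sort by one pass of Gale's top trading cycles [7], a device also used for chores by Bhaskar et al. [8].

The theorem of [6] does not apply directly to recommendation. A cap of one per product together with a cap of $k$ overall is a laminar matroid constraint. Cookson and Shah [9] reduce such constraints to simpler ones in order to use [6], and obtain EF1 for three agents, leaving more agents open. Our first phase is a reduction in the same spirit. What we add is that the $k$ exceptions allowed by (G4) make the reduction immediate for any number of customers.

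Guarantees with factor $1/2$ for round robin, analogous to Proposition 4.2, are known for submodular valuations [10].

## 3 Preliminaries

### 3.1 Notation

There is a set $U$ of $m$ customers and a set $P$ of $n$ products, each identified with its producer. Throughout, $k<n\le mk$. An allocation gives each customer $u$ a bundle $A_u\subseteq P$. Different bundles may overlap.

### 3.2 Customer Fairness

Customer $u$ has a relevance score $V_u(p)\ge0$ for each product $p$. For $X\subseteq P$, put
$$V_u(X)=\sum_{p\in X}V_u(p),\qquad M_u(X)=\max_{p\in X}V_u(p),\qquad M_u(\emptyset)=0.$$
An allocation is **EF1** if
$$V_u(A_w)-V_u(A_u)\le M_u(A_w)\qquad\text{for all }u,w\in U.\tag{1}$$
Non-negativity is implicit in [1] and cannot be dropped: if all scores equal $-1$, no allocation satisfies both (G1) and (G2).

### 3.3 Producer Fairness

The **exposure** of a product is the number of customers whose bundles contain it. The **maximin share** of a producer is $\ell=\lfloor mk/n\rfloor$. Since $n\le mk$, we have $\ell\ge1$.

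## 4 Need for a Different Algorithm

FairRec [1, Algorithms 1 and 2] runs $k$ rounds of round robin in a fixed order. At each turn, a customer takes her favourite product among those she does not yet hold. In the first phase, she is restricted to products with fewer than $\ell$ holders. As soon as the customer whose turn it is has no such product, the second phase continues from that turn with the restriction lifted.

### 4.1 Failure of EF1

**Proposition 4.1.** *For each integer $r\ge2$, there is an instance with $m=3$, $n=3r$ and $k=2r$ on which FairRec, under every ordering and every tie-breaking rule, returns an allocation with*
$$V_1(A_1)=r^2+r<2r^2-1=V_1(A_2)-M_1(A_2).$$

*Proof.* Split the products into sets $X,Y,Z$ of size $r$, with the following score for each product.

| | $X$ | $Y$ | $Z$ |
|---|---|---|---|
| Customer 1 | $r+1$ | $r$ | $0$ |
| Customer 2 | $1$ | $2$ | $0$ |
| Customer 3 | $0$ | $2$ | $1$ |

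Here $\ell=2$. In the first $r$ rounds, customer 1 takes $X$, while customers 2 and 3 each take $Y$. This exhausts $Y$, and leaves one copy of each product in $X$ and two of each in $Z$.

In the last $r$ rounds, customer 1 can take only $Z$, customer 2 prefers $X$, and customer 3 prefers $Z$. These choices do not compete. Hence $A_1=X\cup Z$ and $A_2=X\cup Y$, which gives the stated values. ∎

For $r=2$, customer 1 values her own bundle at 6. She values the bundle of customer 2 at 7 even after its best item is removed.

The gap in [1] lies in its Proposition 7.1, whose proof assumes that a customer could have taken any product picked after her turn. This fails when she already holds that product.

### 4.2 What FairRec Does Guarantee

**Proposition 4.2.** *FairRec satisfies (G1), (G3) and (G4). Moreover, for all customers $u,w$,*
$$V_u(A_u)\ge\tfrac12\bigl(V_u(A_w)-M_u(A_w)\bigr),$$
*and the constant $1/2$ is best possible.*

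*Proof.* The first three claims follow as in [1]. Every turn yields a new product because $k<n$, so (G1) holds. If all $mk\ge n\ell$ picks occur in the first phase, every exposure equals $\ell$. Otherwise, consider the blocked customer at the end of that phase. She holds fewer than $k$ products, each with non-zero exposure, and every other product has $\ell$ holders. This gives (G3) and (G4).

Now fix $u\ne w$, whose turns alternate. Pair each first-phase turn of $w$ with the preceding turn of $u$, and each second-phase turn of $w$ with the following turn of $u$. Paired turns lie in the same phase, so no turn of $u$ is used twice. At most one turn of $w$ is unpaired: her first if she precedes $u$, and her last otherwise.

If $w$ takes a product outside $A_u$ at a paired turn, then $u$ could have taken it at the matching turn. Summing over the turns of $w$ gives
$$V_u(A_w\setminus A_u)\le V_u(A_u)+M_u(A_w).$$
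Adding $V_u(A_w\cap A_u)\le V_u(A_u)$ proves the bound. It is tight by Proposition 4.1 as $r\to\infty$. ∎

## 5 Recasting Fair Recommendation as Allocation from Pools

The failure above arises when a product is still on offer after a customer has taken it. We therefore offer each product in only one round.

Partition $P$ arbitrarily into $k$ groups $P_1,\dots,P_k$, each of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. The groups are non-empty. Mark one product in each. Since $|P_j|-1<n/k$, we have
$$(|P_j|-1)\,\ell<\frac nk\,\ell\le m.\tag{2}$$
Form the **pool** $Q_j$ from $\ell$ copies of each unmarked product of $P_j$ and $m-(|P_j|-1)\ell$ copies of its marked product. By (2), the latter number is a positive integer. Each pool has exactly $m$ copies, and no product occurs in two pools.

It remains to give each customer one copy from each pool while keeping the allocation EF1.

## 6 PoolRec: An Algorithm for Two-Sided Fairness

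The first phase builds the pools, and the second distributes them one at a time. All ties are broken arbitrarily.

**Algorithm 1: PoolRec**

1. *First phase.* Build the pools $Q_1,\dots,Q_k$ of §5.
2. *Second phase.* Starting with empty bundles, run Trade-and-Pick$(Q_j)$ for $j=1,\dots,k$.

**Algorithm 2: Trade-and-Pick$(Q)$**

1. *Trade.* Start with $W=U$ and an empty queue. While $W\neq\emptyset$:
   - Each customer in $W$ points to the holder of her favourite bundle among those held in $W$. She may point to herself.
   - Choose a cycle of pointers, possibly a loop. Each customer on it takes the bundle of the customer she points to.
   - These customers leave $W$ and join the **front** of the queue, in any order.
2. *Pick.* From front to back, each customer removes her favourite remaining copy from $Q$ and adds it to her bundle.

A cycle always exists, because every member of $W$ points to a member of $W$. Trading therefore ends within $m$ iterations.

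## 7 Theoretical Guarantees

We first record two properties of Algorithm 2, and then derive the main theorem.

**Proposition 7.1.** *In one call of Trade-and-Pick, let $A_u$ and $B_u$ be the bundles of $u$ before and after trading, and let $p_u$ be the product she picks. Then:*

- **(P1)** *trading permutes the bundles, and $V_u(B_u)\ge V_u(A_u)$ for every $u$;*
- **(P2)** *for all $u,w$, we have $V_u(B_u)\ge V_u(B_w)$ or $V_u(p_u)\ge V_u(p_w)$.*

*Proof.* Bundles move only along cycles. Customer $u$ holds $A_u$ until the iteration in which she leaves $W$, and then takes her favourite among the bundles held in $W$. This gives (P1).

For (P2), assume $u\ne w$. If $u$ is ahead of $w$ in the queue, she could have picked $p_w$. If she is behind $w$, then she left $W$ no later than $w$ did, so $B_w$ was among the bundles from which she chose $B_u$. ∎

**Theorem 7.2.** *Let $k<n\le mk$. For all non-negative relevance scores, PoolRec computes in polynomial time an EF1 allocation in which every customer has exactly $k$ distinct products. Every producer has non-zero exposure, and at least $n-k$ producers have exposure at least $\lfloor mk/n\rfloor$.*

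*Proof.* Lemma 7.3 gives the customer guarantees, Lemma 7.4 the producer guarantees, and Lemma 7.6 the running time. ∎

**Lemma 7.3.** *After $j$ calls of Trade-and-Pick, every bundle consists of one product from each of $P_1,\dots,P_j$, and the allocation is EF1.*

*Proof.* The $j$th call permutes the bundles and adds one product of $P_j$ to each. This proves the first claim. As the groups are disjoint, the added product is always new to its bundle.

Empty bundles satisfy (1). Suppose that (1) holds before a call. By (P1), it still holds after trading, since the bundles are the same and nobody is worse off. After picking, the envy of $u$ towards $w$ is
$$\bigl[V_u(B_w)-V_u(B_u)\bigr]+\bigl[V_u(p_w)-V_u(p_u)\bigr].$$
The first bracket is at most $M_u(B_w)$, and the second is at most $V_u(p_w)$. By (P2), one of the brackets is at most $0$. So their sum is at most
$$\max\{M_u(B_w),V_u(p_w)\}=M_u(B_w\cup\{p_w\}),$$
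which is (1) for the new bundles. ∎

**Lemma 7.4.** *Every producer has non-zero exposure, and the $n-k$ unmarked producers have exposure $\ell$.*

*Proof.* The $m$ customers take all $m$ copies in each pool. Hence the exposure of a product is its number of copies. This is $\ell\ge1$ for an unmarked product, and at least $1$ for a marked product by (2). ∎

The same construction gives a better count and allows smaller exposure targets, such as the $\alpha$-MMS targets of [1, 2].

**Corollary 7.5.** *Run PoolRec with any integer $1\le t\le\ell$ in place of $\ell$. Then (G1)–(G3) hold, and the number of producers with exposure below $t$ is at most*
$$\min\Bigl\{n\bmod k,\ \frac{nt}{m+1}\Bigr\}.$$
*In particular, if $k$ divides $n$ and $t=\ell$, every producer receives its maximin share.*

*Proof.* Inequality (2) and the proofs above hold with $t$ in place of $\ell$. Only marked products can fall below $t$, and the one in $P_j$ does so exactly when $|P_j|\,t\ge m+1$. This forces $|P_j|>n/k$, which holds for exactly $n\bmod k$ groups. The second bound follows from $\sum_j|P_j|\,t=nt$. ∎

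To our recollection, the second bound is the sharpened producer guarantee stated for FairRec in [2], and we claim no credit for its form.

**Lemma 7.6.** *PoolRec can be run with $O(km^2\log m)$ arithmetic operations and comparisons.*

*Proof.* Building the pools costs $O(mk)$. Keep a table of each customer's value for each bundle. At the start of each call, every customer sorts the bundles, at a total cost of $O(m^2\log m)$. During trading, her pointer only moves down this list, so all pointer updates cost $O(m^2)$. Each of the at most $m$ cycles is found in $O(m)$ steps. Picking and updating the table cost $O(m^2)$. There are $k$ calls. ∎

One can also run FairRec first, test (1), and use PoolRec only if the test fails. By Proposition 4.2 and Theorem 7.2, this achieves (G1)–(G4) in polynomial time, and changes the output of FairRec only when that output contradicts the original theorem.

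## 8 Conclusion

The guarantees announced in [1] can all be achieved together, although FairRec achieves EF1 only up to a factor of $1/2$. Fixing the exposures in advance reduces the proof to inequality (2) and the fact that no customer envies both the traded bundle and the new product of another.

PoolRec runs in polynomial time, as the theorem requires, but its bound exceeds the $O(mnk)$ bound of FairRec when $m\log m$ is much larger than $n$. We have not measured its recommendation quality, which will depend on the choice of groups. We also leave open whether (G1) and (G2) are always compatible with the maximin share for all $n$ producers.
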